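\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.9in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\Tnc}{T_{\mathrm{nc}}}
\newcommand{\Tco}{T_{\mathrm{co}}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Ex}{\mathbb{E}}

\title{The Price of Non-Coordination in Parallel Quantum Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraigniaud, Korman and Rodeh studied $k$ searchers that look for a treasure in a list of boxes with no coordination: all run the same algorithm, with independent randomness and no communication. For classical searchers, the worst-case cost of this restriction is a factor that tends to $4$.

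We determine the corresponding factor for quantum searchers, in the zero-error query model with one treasure and known $k$. Any algorithm for $k$ searchers that may communicate and share entanglement can be replaced by a non-coordinating one whose expected time, for every placement of the treasure, is larger by a factor of at most $\rho+\eps$, plus a constant that depends only on $\eps$. Here $\rho=1.1852\ldots$ is an explicit number. The bound holds for every $k$, and is best possible as $k\to\infty$. We also give a closed formula for the optimal expected time of non-coordinating quantum searchers under any known prior, accurate up to a factor $1-O(1/k)$ and lower-order terms. For the uniform prior we find the exact leading constant for every $k$.
\end{abstract}

\section{Introduction}

An exhaustive search can be shared among $k$ machines by giving each its own part of the domain. This plan needs identities, and it may fail when a single machine does. A \emph{non-coordinating} algorithm avoids both problems by running the same randomized program independently on every machine. Its drawback is that the machines repeat each other's work.

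For classical searchers this loss is well understood. Suppose that a treasure lies in one of $M$ boxes, ordered by importance, so that a coordinated team reaches box $x$ at time about $x/k$. If an adversary places the treasure, then giving up coordination costs a factor of $4k^2/(k+1)^2$ \cite{FKR16}. Korman and Rodeh \cite{KR16} showed that the factor tends to $3$ when the placement is uniform and the ratio of the search time to $x$ is averaged. For the expected time under an arbitrary prior, the factor is again at most $4k^2/(k+1)^2$ \cite{KR17,FKR19}.

One motivation for these works is cryptographic key search, which is also a standard application of Grover's algorithm \cite{Grover}. It is therefore natural to ask what coordination is worth to \emph{quantum} searchers. Here coordination means much more than dividing the boxes: a coordinated team is one large quantum computer that makes $k$ entangled queries at each step. A quantum searcher also has a new decision to make, since it must choose when and how strongly to measure. We show that coordination is nevertheless worth far less than in the classical setting, and we find exactly how much in the limit of many searchers.

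Time is measured in queries, and a searcher may announce a box only if the treasure is there. For an algorithm $A$ with $k$ searchers, let $T_A(k,x)$ be the expected time until the first announcement when the treasure is in box $x$. For a prior $p$ on the boxes, let
\[
\Tnc(p,k)=\inf_{A}\sum_x p_xT_A(k,x),
\]
where $A$ ranges over non-coordinating quantum algorithms. Define $\Tco(p,k)$ in the same way for coordinating ones. Algorithms may depend on $k$, $M$ and $p$. Throughout, $C_\eps$ denotes a constant that depends \emph{only} on $\eps$, and may change from line to line.

\subsection{Our Results}

Let $\theta_*=1.3932\ldots$ be the root of $\tan\theta=4\theta$ in $(0,\pi/2)$, and put
\begin{equation}\label{eq:rho}
z=16\theta_*^2,\qquad \rho=\frac{\sqrt{54}\,(z+1)}{(z+3)^{3/2}}=1.1852\ldots
\end{equation}

\begin{theorem}\label{thm:price}
\begin{enumerate}
\item[(a)] For all $\eps>0$, $k$ and $M$, and every coordinating quantum algorithm $B$ for $k$ searchers, there is a non-coordinating quantum algorithm $A$ with
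\[
T_A(k,x)\le(\rho+\eps)\,T_B(k,x)+C_\eps\qquad\text{for every box }x.
\]
\item[(b)] For all $k\ge3$, $r<\bigl(1-\frac1{k-1}\bigr)\rho$ and $C$, there are $M$ and a prior $p$ with $\Tnc(p,k)>r\,\Tco(p,k)+C$.
\end{enumerate}
\end{theorem}

Thus, in long searches, identities, communication and entanglement together save less than $16\%$ of the expected time. Fault tolerance is equally cheap. If up to $f$ searchers may crash, independently of the random choices, one runs the algorithm for $k-f$ searchers. Its time is within the bound in (a) of that of a fully coordinated team of $k-f$ reliable searchers.

The proof goes through a formula for the non-coordinating optimum. Define
\[
m(\alpha)=\sum_x\min\Bigl(1,\frac{p_x}{\alpha}\Bigr),\qquad G(p)=\int_0^\infty m(\alpha)^{3/2}\,d\alpha .
\]

\begin{theorem}\label{thm:formula}
For all $0<\eps<1$, $k\ge2$, $M$ and $p$,
\[
(1-\eps)\Bigl(1-\frac1{k-1}\Bigr)\frac{G(p)}{3\sqrt{2k}}-C_\eps\ \le\ \Tnc(p,k)\ \le\ (1+\eps)\frac{G(p)}{3\sqrt{2k}}+C_\eps .
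\]
The upper bound also holds for $k=1$.
\end{theorem}

Algorithm~\ref{alg:main} outlines the searcher behind the upper bound. It never restarts. It amplifies all boxes at once, with weights that change over time, and it removes amplitude gradually by weak measurements. The precise implementation is in Appendix~\ref{apx:realize}.

\begin{algorithm}[h]
\caption{Outline of one searcher. The threshold $\alpha$ decreases from $\infty$ according to \eqref{eq:clock}.}\label{alg:main}
\begin{algorithmic}
\For{$t=1,2,\ldots$}
\State make one amplification step, giving box $x$ weight proportional to $\int_0^{\min(\alpha,p_x)}v\,m(v)\,dv$
\State measure weakly, so that a treasure in $x$ is still unfound with probability $\min(1,\alpha/p_x)^{1/k}$
\If{the outcome is a box} check that box and stop \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Theorem~\ref{thm:formula} solves the quantum versions of the problems of \cite{FKR16} and \cite{KR16} for large $k$.

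\begin{corollary}\label{cor:linear}
For non-coordinating quantum searchers, the following bounds hold. For $k\ge3$, neither leading constant can be lowered by more than a factor $1-\frac1{k-1}$.
\begin{enumerate}
\item[(a)] (Adversarial placement.) For all $\eps>0$, $k$ and $M$, some algorithm has $T_A(k,x)\le\bigl((3/2)^{3/2}+\eps\bigr)\sqrt{x/k}+C_\eps$ for every $x$.
\item[(b)] (Random placement.) For fixed $k$ and $M\to\infty$, one can achieve $\frac1M\sum_xT_A(k,x)/x\le(\kappa+o(1))/\sqrt{kM}$, where $\kappa=\bigl(1+\int_0^\infty(1+v)^{3/2}e^{-v/2}dv\bigr)/(3\sqrt2)=3.048\ldots$
\end{enumerate}
\end{corollary}

For the uniform prior the factor $1-\frac1{k-1}$ can be avoided.

\begin{theorem}\label{thm:uniform}
For the uniform prior, every fixed $k\geq1$ and $M\to\infty$,
\[
\Tnc(p,k)=(1+o(1))\,\frac{\sqrt M}{2}\left(\arcsin\frac1{\sqrt{2k}}+\frac{\sqrt{2k-1}}{2k}\right).
\]
\end{theorem}

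Our method follows the plan of \cite{KR16}: replace an algorithm by its matrix of failure probabilities, pass to continuous functions, and optimize under a constraint on each column. Classically the columns can be optimized separately. In the quantum setting they cannot, because amplitude that is built up now may be measured much later. We add one more function for each box, and obtain a column requirement that is both necessary and sufficient up to small errors. The main difficulty is then to bound coordinated teams from below for \emph{every} prior, with no loss at the worst one. We do this by charging for queries at a time-dependent price, chosen so that the bound reduces to Jensen's inequality.

All our bounds count queries only, and we make no claim about the number of other gates. We leave open the exact price for a fixed small $k$.

\subsection{Related Work}

The failure matrix and the column requirement come from \cite{FKR16}, and zooming comes from \cite{KR16}. The failure probabilities in Algorithm~\ref{alg:main} have the form of Koopman's allocation of search effort \cite{Koopman}. The optimal classical non-coordinating algorithm has a similar form \cite{KR17}. What is new in Algorithm~\ref{alg:main} is the clock and the amplification weights.

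The closest quantum work is by Gingrich, Williams and Cerf \cite{GWC}. For the uniform prior, they analysed $k$ independent agents that run Grover's algorithm and restart periodically. For large $k$, the best such strategy takes about $0.78\sqrt{M/k}$ steps. Theorem~\ref{thm:uniform} lowers this to about $0.71\sqrt{M/k}$ and shows that no non-coordinating algorithm does better. Zalka \cite{Zalka} proved that, for the uniform prior and a fixed number of steps, a coordinated team essentially cannot improve on splitting the boxes. For one searcher and a general prior with $p_1\ge p_2\ge\cdots$, Montanaro \cite{Montanaro} placed the optimal expected time between $0.206\sum p_x\sqrt x-1$ and $\pi e\sum p_x\sqrt x$. These bounds are too far apart to show the effect studied here.

For one searcher and the uniform prior, restarting gives expected time $0.69\sqrt M$ \cite{BBHT}. Weak measurements were used for search in \cite{Mizel}, and Fang and Heunen \cite{FH} use them to reach $\frac{\pi+2}{8}\sqrt M$. Parallel protocols appear in \cite{Shirobokov}, and \cite[Section 10.24.7]{Senge} reports the matching lower bound $\frac{\pi+2}8\sqrt{M/k}$ for coordinated teams. So the case $k=1$ of Theorem~\ref{thm:uniform} is not new. Comparing with this value, the price for the uniform prior tends to $4\sqrt2/(\pi+2)\approx1.10$, whereas classically it tends to $2$ \cite{KR17}.

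Our reductions use three known ideas. One is to compare a run with the run on empty boxes \cite{BBBV,Zalka}. Another is to specify an algorithm by its Gram matrices \cite{BSS}. The third is to design an algorithm for an initial state with a small input-dependent component, and then omit that component \cite{BY}.

\section{Preliminaries}

\subsection{Setup}

If the treasure is in box $x\in\{1,\dots,M\}$, a query acts as $\ket{y,b}\mapsto\ket{y,b\oplus[y=x]}$. This operator is $I-2P_x$, where $P_1,\dots,P_M$ are mutually orthogonal projections. Arbitrary operations and measurements that do not depend on $x$ are allowed between queries. A \emph{coordinating} algorithm is a single computation that makes $k$ queries in parallel at each step. A \emph{non-coordinating} algorithm consists of $k$ independent copies of a computation that makes one query at each step. If one copy has not announced $x$ by time $t$ with probability $N(x,t)$, then
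\[
T_A(k,x)=\sum_{t\ge0}N(x,t)^k .
\]

We number the boxes so that $p_1\ge\dots\ge p_M>0$. Let $n(\alpha)=|\{x:p_x>\alpha\}|$ and $\Phi(\alpha)=\alpha m(\alpha)=\sum_x\min(\alpha,p_x)$. Then $\Phi'=n$, $\alpha m'=n-m$ and $0\le n\le m$. Also $m=M$ for small $\alpha$, and $m=1/\alpha$ for large $\alpha$. Integrating the derivative of $\alpha m^{3/2}$ gives
\begin{equation}\label{eq:third}
\int_0^\infty n\sqrt m\,d\alpha=G/3 .
\end{equation}
We have $\int n^{3/2}d\alpha=\sum p_x(x^{3/2}-(x-1)^{3/2})$. Since $m(\alpha)$ is the average of $n$ over $[0,\alpha]$, Hardy's inequality gives $G\le3^{3/2}\int n^{3/2}d\alpha$. Hence
\begin{equation}\label{eq:hardy}
\sum_xp_x\sqrt x\ \le\ G\ \le\ \tfrac32\cdot3^{3/2}\sum_xp_x\sqrt x .
\end{equation}

Bounds for all priors give bounds for all boxes.

\begin{lemma}\label{lm:minimax}
Let $v\in\mathbb R^M$. If $\Tnc(p,k)\le\sum p_xv_x$ for every prior $p$ of full support (in any order), then some non-coordinating $A$ has $T_A(k,x)\le v_x+1$ for all $x$.
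\end{lemma}
\begin{proof}
Let $\mathcal K$ be the set of vectors that dominate $T_A(k,\cdot)$ for some non-coordinating $A$. It is convex, because a searcher can choose privately between two algorithms and $N\mapsto N^k$ is convex. If $v$ were outside the closure of $\mathcal K$, a linear functional with non-negative coefficients would strictly separate it from $\mathcal K$. The vectors in $\mathcal K$ are non-negative, so a small perturbation makes all coefficients positive. This contradicts the hypothesis.
\end{proof}

\subsection{From Algorithms to Schedules, and Back}

\begin{definition}
A \emph{schedule of power $P$} assigns to each box $x$ three functions of $t\ge0$: a non-increasing $N_x$ with values in $[0,1]$, a Lipschitz $U_x$ with $U_x(0)=1$ and $U_x^2\le N_x$, and a measurable $\omega_x\ge0$. Writing $w_x=\sqrt{N_x-U_x^2}$, we require for almost all $t$ that
\[
|U_x'|\le\omega_xw_x\qquad\text{and}\qquad\sum_x\omega_x^2\le P .
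\]
The second inequality is the \emph{column requirement}. A schedule of power $1$ is \emph{valid}.
\end{definition}

As in the classical case, $N_x$ is the probability that the treasure has not been found. One can think of $U_x$ as the amplitude that knows nothing about the treasure, of $w_x$ as the amplitude that points at it but is still unmeasured, and of $\omega_x$ as the speed of rotation from the first to the second. In a valid schedule $|U_x'|\le\sqrt{1-U_x^2}$, so $U_x(t)\ge\cos t$ for $t\le\pi$.

\emph{Zooming} by $b>0$ replaces the three functions by $N_x(t/b)$, $U_x(t/b)$ and $\omega_x(t/b)/b$. It divides the power by $b^2$ and multiplies each $\int N_x^j\,dt$ by $b$. The next two claims say that one query per step amounts to power $4$. In both, $0<\eps\le1/2$ and the $O(\cdot)$ terms hide absolute constants. They are proved in Appendices~\ref{apx:necessary} and~\ref{apx:realize}.

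\begin{claim}\label{clm:necessary}
Let $N(x,t)$ be the failure probabilities of a coordinating algorithm with $k\ge1$ searchers. There is a valid schedule such that, for all $x$ and all $j\ge1$,
\[
\int_0^\infty N_x^j\,dt\le(1+O(\eps))\,2\sqrt k\,\Bigl(\sum_{t\ge0}N(x,t)^j+C_\eps\Bigr).
\]
\end{claim}

\begin{claim}\label{clm:realize}
For every valid schedule and every $k\ge1$ there is a non-coordinating algorithm $A$, which checks each box before announcing it, such that for all $x$,
\[
T_A(k,x)\le\frac{1+O(\eps)}2\int_0^\infty N_x^k\,dt+O(\eps)\sqrt{x/k}+C_\eps .
\]
\end{claim}

To bound non-coordinating algorithms from below, we apply Claim~\ref{clm:necessary} to a single searcher and take $j=k$.

\subsection{The Uniform Prior}

This case is short, and it shows the method.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Let $\beta=\arcsin(1/\sqrt{2k})$. By the two claims, it is enough to show that the minimum of $\frac1M\sum_x\int N_x^k$ over valid schedules is $\sqrt M\,(\beta+\frac1{2k}\cot\beta)$.

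To attain this value, take $\omega_x=1/\sqrt M$ for all $x$. Let $N_x=1$ and $U_x=\cos(t/\sqrt M)$ until time $\beta\sqrt M$. After that, keep $N_x=U_x^2/\cos^2\beta$ and let $U_x'=-U_x\tan\beta/\sqrt M$.

Conversely, let $U$ and $N$ be the averages over $x$ of $U_x$ and $N_x$ in a schedule of finite cost. Then $U$ goes from $1$ to $0$. By Cauchy--Schwarz and convexity, $|U'|\le\sqrt{(N-U^2)/M}$. The cost is therefore at least
\[
\int_0^\infty N^k\,dt\ \ge\ \sqrt M\int_0^1\ \min_{u^2<\nu\le1}\frac{\nu^k}{\sqrt{\nu-u^2}}\,du .
\]
The minimum is at $\nu=\min(1,u^2/\cos^2\beta)$. It equals $1/\sqrt{1-u^2}$ for $u\ge\cos\beta$, and $(u/\cos\beta)^{2k-1}/\sin\beta$ otherwise. Its integral is $\beta+\frac1{2k}\cot\beta$.
\end{proof}

\section{The Non-Coordinating Optimum}

Theorem~\ref{thm:formula} follows from Claims~\ref{clm:necessary} and~\ref{clm:realize}, the first inequality of \eqref{eq:hardy}, and the next claim.

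\begin{claim}\label{clm:nc}
Let $Q=\sqrt2\,G/(3\sqrt k)$. For every $k\ge1$, some valid schedule has $\sum p_x\int N_x^k=Q$. For $k\ge2$, every valid schedule has $\sum p_x\int N_x^k\ge\bigl(1-\frac1{k-1}\bigr)Q$.
\end{claim}

\begin{proof}
Let $\alpha$ decrease from $\infty$ to $0$ as $t$ increases from $0$ to $\infty$, according to
\begin{equation}\label{eq:clock}
dt=-\frac{m+n}{2\sqrt{2km}}\,\frac{d\alpha}{\alpha}.
\end{equation}
By \eqref{eq:third}, $\int\Phi\,dt=\frac1{2\sqrt{2k}}\int\sqrt m\,(m+n)\,d\alpha=Q$. Put $h_x=\max(0,\ln(p_x/\alpha))$.

\emph{The schedule.} Define
\[
\beta_x=\frac1{\alpha\Phi(\alpha)}\int_0^{\min(\alpha,p_x)}\Phi(v)\,dv,\qquad
N_x=e^{-h_x/k},\qquad U_x=e^{-(h_x+\beta_x)/2k},\qquad\omega_x^2=\frac{2\beta_x}m .
\]
We have $\sum_x\beta_x=\frac1{\alpha\Phi}\int_0^\alpha n\Phi=m/2$, which gives the column requirement. On both sides of $\alpha=p_x$,
\[
-\alpha\frac{d}{d\alpha}(h_x+\beta_x)=\beta_x\frac{m+n}m,\qquad\text{so}\qquad\frac d{dt}(h_x+\beta_x)=2\omega_x\sqrt{k\beta_x}.
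\]
Therefore $|U_x'|=\omega_xU_x\sqrt{\beta_x/k}\le\omega_xU_x\sqrt{e^{\beta_x/k}-1}=\omega_xw_x$. The schedule is valid, and its cost is $\int\sum p_xe^{-h_x}dt=\int\Phi\,dt=Q$.

\emph{The lower bound.} Take any valid schedule. Replacing $U_x$ by $\max(U_x,0)$ keeps it valid. Put $\zeta_x=\arccos U_x$ and $F_x=1-N_x$. Then
\[
(\zeta_x^2)'\le2\omega_x\frac{\zeta_x}{\sin\zeta_x}\sqrt{\sin^2\zeta_x-F_x}\le2\omega_x\sqrt{\zeta_x^2-F_x}.
\]
Let $y=\alpha\sqrt{km/2}$. By \eqref{eq:clock}, $dy/dt=-k\alpha$, and $y^2/(k\alpha)=\Phi/2$. The inequality of arithmetic and geometric means gives
\[
(y\zeta_x^2)'\le-k\alpha\zeta_x^2+\tfrac12\Phi\omega_x^2+k\alpha(\zeta_x^2-F_x)=\tfrac12\Phi\omega_x^2-k\alpha F_x .
\]
As $t\to0$ we have $y=O(1/t)$ and $\zeta_x\le t$. Summing over $x$ and integrating, we get
\begin{equation}\label{eq:column}
\int_0^\infty k\alpha\sum_xF_x\,dt\le Q/2 .
\end{equation}

Now minimize $p_x(1-F)^k+k\alpha F$ over $F\in[0,1]$. The minimum is $p_x$ if $p_x\le\alpha$, and $\alpha+\alpha(k-1)(1-e^{-h_x/(k-1)})$ otherwise. In both cases,
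\begin{equation}\label{eq:point}
p_xN_x^k+k\alpha F_x\ge\min(\alpha,p_x)+\alpha h_x-\frac{\alpha h_x^2}{2(k-1)} .
\end{equation}
Integration by parts and \eqref{eq:third} give
\[
\sum_x\int\alpha h_x\,dt=\frac1k\sum_x\int h_x\,dy=\frac1k\int ny\,\frac{d\alpha}\alpha=\frac Q2 .
\]
Since $d\ln y/d\ln\alpha=(m+n)/(2m)\ge1/2$, we also have $\int h_x^2\,dy=2\int h_xy\,d\alpha/\alpha\le4\int h_x\,dy$. Sum and integrate \eqref{eq:point}, and subtract \eqref{eq:column}. The cost is at least $Q+Q/2-Q/(k-1)-Q/2$.
\end{proof}

\section{Upper Bound on the Price}

The main step is that the same quantity $G$ also bounds coordinated teams from below.

\begin{claim}\label{clm:co}
For every prior, every valid schedule satisfies $\displaystyle\sum_xp_x\int_0^\infty N_x\,dt\ge\frac{\sqrt2\,G}{3\rho}$.
\end{claim}

\begin{proof}[Proof of Theorem~\ref{thm:price}(a)]
Claims~\ref{clm:necessary} and~\ref{clm:co} give $G/(3\sqrt{2k})\le(1+O(\eps))\rho\,\Tco(p,k)+C_\eps$. By Theorem~\ref{thm:formula}, and after rescaling $\eps$,
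\[
\Tnc(p,k)\le\sum_xp_x\bigl((\rho+\eps)T_B(k,x)+C_\eps\bigr)
\]
for every prior. Discard the boxes with $T_B(k,x)=\infty$ and apply Lemma~\ref{lm:minimax}.
\end{proof}

Our plan for Claim~\ref{clm:co} is as follows. For any $\lambda(t)>0$, the column requirement implies
\begin{equation}\label{eq:dual}
\sum_xp_x\int N_x\ \ge\ \sum_x\int(p_xN_x+\lambda\omega_x^2)-\int\lambda .
\end{equation}
We build $\lambda$ from the prior, bound the term of each box separately, and add up.

\subsection{Two Auxiliary Functions}

Let $\theta_1\in(1.16,1.17)$ solve $\tan\theta=2\theta$. For $\theta\in[\theta_1,\pi/2]$, define
\begin{gather*}
u=\cot\theta,\qquad s=1+u^2,\qquad D=1-\theta u,\qquad E=\theta s-u,\qquad W=u+u^3/3,\\
\sigma=\frac1{2D},\qquad f=\sigma E+u,\qquad g=\sigma\theta s^2-(3\sigma-2)W .
\end{gather*}

\begin{lemma}\label{lm:calculus}
The map $\theta\mapsto\sigma$ is a decreasing bijection onto $[1/2,1]$, with $d\theta/d\sigma=-2D^2/E$. On this range, $E\ge3D/2$ and $0<f<1.39$. As functions of $\sigma$, we have $f'=E$, $f^3$ is convex, and $g$ is concave. The values $f_*,g_*$ at $\sigma=2/3$ satisfy $3g_*/(2f_*^3)=\rho^2$.
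\end{lemma}

The proof is a short calculation, given in Appendix~\ref{apx:calculus}.

\subsection{Choosing $\lambda$}

Let $\sigma_m(\alpha)=(m+n)/(2m)\in[1/2,1]$. Define $\sigma(\alpha)$ by setting $\sigma=1$ for $\alpha\le p_M$ and solving
\[
\frac{d\ln f(\sigma)}{d\ln\alpha}=\sigma_m-\sigma .
\]
The right side is non-negative at $\sigma=1/2$ and non-positive at $\sigma=1$. As $f'>0$, the solution exists for all $\alpha$, stays in $[1/2,1]$, and is piecewise $C^1$. Through $\sigma$, the quantities $\theta,u,s,\ldots$ become functions of $\alpha$. Fix a constant $\gamma>0$, to be chosen later, and put
\[
R=\frac{\sqrt m}{f},\qquad c=\gamma\alpha R,\qquad y=\frac c\theta,\qquad\ell=\frac{c}{\sqrt\alpha\sin\theta},\qquad\lambda=\ell^2 .
\]
Since $d\ln\sqrt m/d\ln\alpha=\sigma_m-1$, we have $d\ln c/d\ln\alpha=\sigma$. By Lemma~\ref{lm:calculus},
\[
\frac{d\theta}{d\ln\alpha}=2f\frac{D^2}{E^2}(\sigma-\sigma_m)\le1.24\,(\sigma-\tfrac12)\le0.62\,\sigma .
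\]
As $\theta>1$, the derivative $d\ln y/d\ln\alpha$ lies between two positive constants. We can therefore define a decreasing function $\tau(\alpha)$ by $\tau(\infty)=0$ and
\begin{equation}\label{eq:tau}
\alpha\,d\tau=-\theta^2s\,dy=-s\,(\theta\,dc-c\,d\theta).
\end{equation}
Up to constant factors, $y$ behaves as $\sqrt\alpha$ for large $\alpha$ and as $\alpha$ for small $\alpha$. So $\tau$ is a bijection of $(0,\infty)$, and we regard all these quantities also as functions of the time $t=\tau(\alpha)$. Primes denote derivatives in $t$. The ratio $\lambda/\Phi$ lies between two positive constants. In particular, $\lambda$ is bounded above and below near $t=0$, and decays exponentially as $t\to\infty$.

From \eqref{eq:tau} and $\sigma-\frac12=\sigma\theta u$ we obtain
\begin{equation}\label{eq:ident}
(1/y)'=1/\lambda,\qquad d\ln\ell=(\sigma-\tfrac12)\,d\ln\alpha-u\,d\theta=\theta u\,d\ln y,\qquad\ell'=-\sqrt\alpha\cos\theta .
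\end{equation}

\subsection{One Box at a Time}

Define
\[
\varphi(\alpha)=\alpha\tau+c\theta+2cu-\int_{\tau}^\infty\ell'(t)^2\,dt ,
\]
where $\tau,c,\theta,u$ are evaluated at $\alpha$.

\begin{lemma}\label{lm:box}
In a valid schedule, $\int_0^\infty(p_xN_x+\lambda\omega_x^2)\,dt\ge\varphi(p_x)$ for every $x$.
\end{lemma}

\begin{proof}
Drop the index $x$, and let $\tau_p,c_p,\theta_p$ be the values at $\alpha=p$. For any $\mu(t)>0$, put $K=\mu^2/(4\lambda)$. Then $\lambda\omega^2\ge\mu\omega w-Kw^2$, so
\begin{equation}\label{eq:basic}
pN+\lambda\omega^2\ge-\mu U'+(p-K)N+KU^2 .
\end{equation}

For $t>\tau_p$, take $\mu=2\sqrt p\,\ell$, so that $K=p$. The right side of \eqref{eq:basic} is $-(\mu U)'+(\sqrt p\,U+\ell')^2-\ell'^2$. Hence this range contributes at least
\begin{equation}\label{eq:late}
\frac{2c_p}{\sin\theta_p}\,U(\tau_p)-\int_{\tau_p}^\infty\ell'^2\,dt .
\end{equation}

For $t<\tau_p$, put $\vartheta=c_p/y$ and take $\mu=2c_p/\sin\vartheta$. By \eqref{eq:ident}, $\vartheta'=c_p/\lambda$, and $\vartheta$ increases from $0$ to $\theta_p$. In this range $\alpha>p$, so $c\ge c_p$ and $\vartheta\le\theta$. Since $v\cot v$ decreases on $(0,\pi/2]$, \eqref{eq:ident} gives
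\[
\bigl(\ln(\ell\sin\vartheta)\bigr)'=\frac y\lambda\,(\vartheta\cot\vartheta-\theta\cot\theta)\ge0 .
\]
So $\ell\sin\vartheta$ is at most its value at $\tau_p$, which is $c_p/\sqrt p$. This means that $K\ge p$, and we may replace $N$ by $1$ on the right side of \eqref{eq:basic}. Using $\mu'=-2K\cos\vartheta$ and $K\sin^2\vartheta=c_p\vartheta'$, the result is
\[
-\mu U'+p-K+KU^2=p+c_p\vartheta'+K(U-\cos\vartheta)^2-\bigl(\mu(U-\cos\vartheta)\bigr)' .
\]
As $t\to0$, we have $\mu=O(1/t)$ and $U-\cos\vartheta=O(t^2)$. Hence this range contributes at least
\[
p\tau_p+c_p\theta_p-\frac{2c_p}{\sin\theta_p}\bigl(U(\tau_p)-\cos\theta_p\bigr).
\]
Adding \eqref{eq:late} cancels $U(\tau_p)$ and leaves $\varphi(p)$.
\end{proof}

\subsection{Summing over the Boxes}

\begin{proof}[Proof of Claim~\ref{clm:co}]
We compute both terms of \eqref{eq:dual}. By \eqref{eq:ident}, \eqref{eq:tau} and $s(1+\cos^2\theta)=2s-1$,
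\begin{align*}
d\varphi&=\tau\,d\alpha+\alpha(1+\cos^2\theta)\,d\tau+(\theta+2u)\,dc+c(1-2s)\,d\theta\\
&=\tau\,d\alpha+2uD\,dc=(\tau+cu/\alpha)\,d\alpha .
\end{align*}
Differentiating once more,
\[
d(\tau+cu/\alpha)=-\frac c\alpha(\sigma E+u)\,d\ln\alpha=-\gamma\sqrt m\,d\ln\alpha .
\]
The function $\tau+cu/\alpha$ vanishes at infinity, and $\varphi(0^+)=0$. By Tonelli's theorem,
\begin{equation}\label{eq:gain}
\sum_x\varphi(p_x)=\int_0^\infty n(\alpha)\int_\alpha^\infty\gamma\sqrt{m(v)}\,\frac{dv}v\,d\alpha=\gamma\int_0^\infty\Phi\sqrt m\,\frac{dv}v=\gamma G .
\end{equation}

Next, $c^3/\alpha^2=\gamma^3\alpha R^3$ vanishes at $0$ and at $\infty$, and its logarithmic derivative with respect to $\ln\alpha$ is $3\sigma-2$. Using \eqref{eq:tau}, $dW=-s^2d\theta$ and integration by parts,
\begin{equation}\label{eq:pay}
\int_0^\infty\lambda\,dt=\int_{\alpha=0}^\infty\frac{c^3}{\alpha^2}\bigl(\sigma\theta s^2\,d\ln\alpha+dW\bigr)=\gamma^3\int_0^\infty R^3g(\sigma)\,d\alpha .
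\end{equation}
The same two facts give $\int R^3(3\sigma-2)\,d\alpha=0$. In other words, $\sigma$ has mean $2/3$ under the measure $R^3d\alpha$. Let $J$ be the mass of this measure. By Lemma~\ref{lm:calculus} and Jensen's inequality,
\[
\int R^3g\,d\alpha\le g_*J\qquad\text{and}\qquad G=\int R^3f^3\,d\alpha\ge f_*^3J .
\]
So \eqref{eq:pay} is at most $\gamma^3g_*G/f_*^3=\frac23\gamma^3\rho^2G$. By \eqref{eq:dual}, Lemma~\ref{lm:box} and \eqref{eq:gain}, the cost of the schedule is at least $(\gamma-\frac23\gamma^3\rho^2)G$. Take $\gamma=1/(\sqrt2\rho)$.
\end{proof}

\section{Matching Lower Bound}

We need a prior on which coordination helps as much as possible, and a coordinating algorithm for it.

\begin{claim}\label{clm:team}
For all $\eps>0$, $k$ and $M$, some coordinating algorithm $B$ satisfies, for every $x$,
\[
T_B(k,x)\le(1+\eps)\frac{(3/2)^{3/2}}\rho\sqrt{x/k}+C_\eps .
\]
\end{claim}

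\begin{proof}
Let $x_0=\lceil1/\eps\rceil$, $b^2=(1+\eps)(z+3)/4$ and $\tau_x=b\sqrt{x+x_0}$. Define
\[
\begin{array}{llll}
N_x=1,&U_x=\cos(\theta_*t^2/\tau_x^2),&\omega_x=2\theta_*t/\tau_x^2&\text{for }t<\tau_x,\\[3pt]
N_x=4U_x^2,&U_x=(\tau_x/t)^{3/2}\cos\theta_*,&\omega_x=\sqrt3/(2t)&\text{for }t\ge\tau_x .
\end{array}
\]
Then $|U_x'|=\omega_xw_x$, and $N_x$ is non-increasing because $\cos^2\theta_*=1/(z+1)<1/4$. With $X=t^2/b^2$,
\[
\sum_x\omega_x^2\le\frac{3X}{4t^2}+\frac{z}{4b^2}\sum_{j>\max(X,x_0)}\frac X{j^2}\le\frac{3+(1+\eps)z}{4b^2}\le1 .
\]
So the schedule is valid. By \eqref{eq:rho},
\[
\frac12\int N_x\,dt=\frac{\tau_x}2\bigl(1+2\cos^2\theta_*\bigr)=\sqrt{1+\eps}\,\frac{(3/2)^{3/2}}\rho\sqrt{x+x_0}.
\]
Claim~\ref{clm:realize} turns it into an algorithm for one searcher. Let searcher $i$ run this algorithm on the boxes congruent to $i$ modulo $k$, where box $x$ has position $\lceil x/k\rceil$. Finally, rescale $\eps$.
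\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}(b)]
Fix $k$, let $p_x=x^{-3/2}/Z$ with $Z=\sum_{x\le M}x^{-3/2}$, and let $M\to\infty$. Then $S=\sum p_x\sqrt{x/k}\sim\ln M/(Z\sqrt k)$ tends to infinity. Uniformly for $M^{-3/2}\ln M\le v\le1/\ln M$, we have $m(v/Z)\sim3v^{-2/3}$. So $G\ge(1-o(1))\frac32\cdot3^{3/2}\ln M/Z$, and Theorem~\ref{thm:formula} gives
\begin{equation}\label{eq:pareto}
\Tnc(p,k)\ge(1-o(1))\Bigl(1-\frac1{k-1}\Bigr)(3/2)^{3/2}S .
\end{equation}
On the other hand, Claim~\ref{clm:team} gives $\Tco(p,k)\le(1+o(1))(3/2)^{3/2}S/\rho$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:linear}]
For (a), combine Theorem~\ref{thm:formula}, the second inequality of \eqref{eq:hardy} and Lemma~\ref{lm:minimax}. That inequality holds for unsorted priors too, since sorting only lowers $\sum p_x\sqrt x$. Tightness is \eqref{eq:pareto}.

For (b), note that $G$ is homogeneous of degree one in $p$, so we may use the weights $1/x$. The additive term then becomes $O(C_\eps\ln M)$. For these weights $m(v/M)/M$ converges, from below, to $1$ when $v\le1$ and to $(1+\ln v)/v$ when $v>1$. Dominated convergence gives $G\sim3\sqrt2\,\kappa\sqrt M$, and Theorem~\ref{thm:formula} gives both bounds.
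\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Claim~\ref{clm:necessary}}\label{apx:necessary}

Make the algorithm check its answer before announcing it, and idle forever if the check fails. This adds $1$ to $\sum_tN(x,t)^j$, and ensures that nothing is announced when all boxes are empty. Defer all other measurements. Let $\psi_x(t)$ be the unnormalized state of the branch with no announcement by time $t$, so that $\|\psi_x(t)\|^2=N(x,t)$. Let $\psi_0(t)$ be the unit vector that describes the run on empty boxes.

The $k$ parallel queries act as $O_x=I-2\Pi_x$. The projection $\Pi_x$ is at most the sum of the $k$ copies of $P_x$, so $q_x(t)=\|\Pi_x\psi_0(t)\|^2$ satisfies $\sum_xq_x(t)\le k$. Each query step is followed by an isometry and by a projection that fixes $\psi_0(t+1)$. Hence
\begin{equation}\label{eq:overlap}
\langle\psi_0(t+1),\psi_x(t+1)\rangle=\langle O_x\psi_0(t),\psi_x(t)\rangle .
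\end{equation}

Let $t_x$ be the first $t$ with $q_x(t)>\eps$, or $\infty$ if there is none. At most $k/\eps$ boxes share any finite value of $t_x$. For an integer $t<t_x$, let $\chi(v)$, $v\in[t,t+1]$, move from $\psi_0(t)$ to $O_x\psi_0(t)$ along a great circle at constant speed. This speed is
\[
\hat\omega_x=2\arcsin\sqrt{q_x(t)}\le2\sqrt{q_x(t)/(1-\eps)} .
\]
On $[t,t+1)$, put $\hat U_x(v)=\operatorname{Re}\langle\chi(v),\psi_x(t)\rangle$ and $\hat N_x(v)=N(x,t)$. By \eqref{eq:overlap}, $\hat U_x$ is continuous. The vectors $\chi$ and $\chi'$ are orthogonal for the real inner product, so Bessel's inequality gives $|\hat U_x'|\le\hat\omega_x(\hat N_x-\hat U_x^2)^{1/2}$. From time $t_x$ on, keep $\hat U_x$ and $\hat N_x$ constant and set $\hat\omega_x=0$.

It remains to finish off the boxes with finite $t_x$. Let $L=1+3/\eps^2$ and $\nu_x=\pi/(2(t_x+L))$, with $\nu_x=0$ if $t_x=\infty$. For $v<t_x+L$, define
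\[
U_x=\hat U_x\cos(\nu_xv),\qquad N_x=\hat N_x,\qquad\omega_x^2=\hat\omega_x^2+\nu_x^2,
\]
and let all three be zero afterwards. By Cauchy--Schwarz,
\[
|U_x'|\le\omega_x\bigl(\hat N_x-\hat U_x^2+\hat U_x^2\sin^2(\nu_xv)\bigr)^{1/2}=\omega_xw_x .
\]
Moreover, $\sum_x\nu_x^2\le\frac k\eps\cdot\frac{\pi^2}{4(L-1)}\le\eps k$. So this is a schedule of power $4k(1+O(\eps))$, and $\int N_x^j\le\sum_tN(x,t)^j+L$. Zoom it to power $1$. \qed

\subsection{Proof of Claim~\ref{clm:realize}}\label{apx:realize}

We first show what one query can do. Let $\ket0,\ket1,\dots,\ket M$ be orthonormal.

\begin{lemma}\label{lm:step}
Let $0<\eta<1$. Suppose that real numbers $a_x,b_x,U_x,U_x^+,r_x$ satisfy $\sum a_x^2\le1-\eta$ and $U_x-U_x^+=2a_xb_x$. Put $V_x=(U_x+U_x^+)/2$ and $d_x=b_x-a_xV_x$, and suppose that
\[
r_x\ge U_x^2+d_x^2+a_x^2V_x^2/\eta\qquad\text{and}\qquad r_x\ge(U_x^+)^2 .
\]
Then one query, between two isometries that do not depend on $x$, maps
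\[
\psi_x=U_x\ket0+\sqrt{r_x-U_x^2}\,\ket x\quad\text{to}\quad\psi_x^+=U_x^+\ket0+\sqrt{r_x-(U_x^+)^2}\,\ket x
\]
whenever the treasure is in box $x$.
\end{lemma}

\begin{proof}
Let $\chi_x=V_x\sum_ya_y\ket y+d_x\ket x$. For real $c_x$, put $\mu=\sum c_xV_x$. Then
\[
\Bigl\|\sum c_x\chi_x\Bigr\|^2\le(1-\eta)\mu^2+2\mu\sum c_xa_xd_x+\sum c_x^2d_x^2 .
\]
Since $U_x=V_x+a_xd_x+a_x^2V_x$, Cauchy--Schwarz gives
\begin{align*}
\Bigl(\sum c_xU_x\Bigr)^2&\ge\mu^2+2\mu\sum c_xa_xd_x+2\mu\sum c_xa_x^2V_x\\
&\ge(1-\eta)\mu^2+2\mu\sum c_xa_xd_x-\frac1\eta\sum c_x^2a_x^2V_x^2 .
\end{align*}
Hence $\|\sum c_x\psi_x\|\ge\|\sum c_x\chi_x\|$. The difference of the two real Gram matrices is thus positive semidefinite, and is the Gram matrix of some vectors $\xi_x$. So an isometry maps each $\psi_x$ to $\chi_x\oplus\xi_x$.

Apply the query to the first summand, flipping the sign of $\ket x$. This replaces $\chi_x$ by $\chi_x-2b_x\ket x$. Norms are unchanged. For $x\ne y$, the inner product decreases by
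\[
2a_xb_xV_y+2a_yb_yV_x=U_xU_y-U_x^+U_y^+ .
\]
The new vectors therefore have the same Gram matrix as the $\psi_x^+$, which gives the second isometry.
\end{proof}

Each searcher interleaves a main thread with two slow auxiliary threads. Let $\eta=\eps^2$.

\paragraph{The main thread.}
Zoom the schedule to power $4$. This halves $\int N_x^k$. Cut time into intervals $I_0,I_1,\ldots$ of length $1-\eta$. Write $U_x[t],N_x[t],w_x[t]$ for the values at the left end of $I_t$, and let
\[
a_x[t]^2=\frac14\int_{I_t}\omega_x^2,\qquad\text{so that}\qquad\sum_xa_x[t]^2\le1-\eta .
\]
Let $t_x$ be the first $t$ with $a_x[t]^2>\eta^3/k$, or $\infty$. At most $k/\eta^3$ boxes share any finite value. For $t\ge t_x$, reset $a_x[t]$ to $0$, and freeze $U_x[t],N_x[t],w_x[t]$ at their values at $t_x$. With $\delta=26\eta^2/k$, the \emph{ideal state} after $t$ steps is
\[
\psi_x[t]=U_x[t]\ket0+\sqrt{w_x[t]^2+\delta}\,\ket x .
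\]

We check that Lemma~\ref{lm:step} applies with $U_x=U_x[t]$, $U_x^+=U_x[t+1]$ and $r_x=N_x[t]+\delta$. Drop the indices. If $a=0$, take $b=0$. Otherwise, let $\bar w$ be the maximum of $(N[t]-U(v)^2)^{1/2}$ over $v\in I_t$. On $I_t$ we have
\[
|U(v)-U[t]|\le\bar w\int_{I_t}\omega\le2a\sqrt{1-\eta}\;\bar w .
\]
Hence $\bar w^2\le w^2+4a\bar w$, and so $\bar w\le w+4a$. It follows that $|b|\le\sqrt{1-\eta}\,\bar w$ and $|d|\le\sqrt{1-\eta}\,w+5a$. By Cauchy--Schwarz,
\[
d^2+a^2V^2/\eta\le w^2+26a^2/\eta\le w^2+\delta ,
\]
as required.

After the query, perform a measurement with outcomes $1,\dots,M$ and ``continue''. The outcome ``continue'' multiplies each $\ket y$, $y\ge1$, by the factor in $[0,1]$ that turns $\psi_y^+$ into $\psi_y[t+1]$, and fixes the orthogonal complement. The removed part of $\ket y$ gives outcome $y$. On such an outcome, the thread checks box $y$, announces it if the check succeeds, and stops.

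Started from $\psi_x[0]=\ket0+\sqrt\delta\ket x$, the branch with outcome $x$ in the first $t$ steps has squared norm $F=1-N_x[t]$. The thread really starts from $\ket0$. With measurements deferred, the evolution is an isometry, so the true probability of this branch is at least
\[
\max(0,\sqrt F-\sqrt\delta)^2\ge(1-\eta)F-26\eta/k .
\]
Let $\tau_0$ be the number of steps until one of the $k$ main threads obtains outcome $x$. By the mean value theorem,
\begin{align}
\Pr[\tau_0>t]&\le(N_x[t]+\eta F+26\eta/k)^k\notag\\
&\le N_x[t]^k+\eta(kF+26)\,e^{26\eta-(k-1)(1-\eta)F}=N_x[t]^k+O(\eta).\label{eq:main}
\end{align}

\paragraph{The auxiliary threads.}
Exact Grover search finds the treasure with certainty in a set of size $\nu$ that contains it, using $O(\sqrt\nu)$ queries \cite{BHMT}. Given a list of boxes, padded with empty ones, consider the following procedure. In round $j=0,1,\ldots$, choose $\min(4,k)4^j$ of the first $k4^j$ positions uniformly at random, run exact search on them, and check the answer. Round $j$ takes $O(2^j)$ steps. If the treasure is at position $i\le k4^j$, then all $k$ searchers miss it in that round with probability at most $e^{-4}$. As $4e^{-4}<1$, the number of steps until it is found has second moment $O(1+i/k)$.

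The first auxiliary thread runs this procedure on the list $1,2,\dots,M$. The second runs it on the boxes with finite $t_x$, listed in order of $t_x$. Their finding times satisfy
\[
\Ex\tau_1=O\bigl(1+\sqrt{x/k}\bigr),\qquad\Ex\tau_2^2=O\bigl((t_x+1)/\eta^3\bigr)\quad\text{if }t_x<\infty .
\]

\paragraph{The running time.}
Let $L=\lceil1/\eps\rceil$. Out of every $L+2$ steps, give $L$ to the main thread and one to each of the others. The treasure is found by time $(1+2/L)\min(\tau_0,L\tau_1,L\tau_2)+O(L)$. The threads are independent, so \eqref{eq:main} gives
\[
\Ex\min(\tau_0,L\tau_1,L\tau_2)\le\sum_{t<t_x}\bigl(N_x[t]^k+O(\eta)\bigr)\Pr[L\tau_1>t]+\sum_{t\ge t_x}\Pr[L\tau_2>t] .
\]
The first sum is at most $1+(1-\eta)^{-1}\int N_x^k+O(\eta L)\,\Ex\tau_1$, where the integral refers to the zoomed schedule, and $\eta L=O(\eps)$. The second sum is empty if $t_x=\infty$. Otherwise it equals
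\[
\Ex\max(0,L\tau_2-t_x)\le1+\frac{L^2\,\Ex\tau_2^2}{t_x+1}\le C_\eps .
\]
This proves the claim. \qed

\subsection{Proof of Lemma~\ref{lm:calculus}}\label{apx:calculus}

Differentiating with respect to $\theta$,
\[
u_\theta=-s,\qquad D_\theta=E,\qquad E_\theta=2sD,\qquad W_\theta=-s^2,\qquad(\theta s^2-3W)_\theta=4s^2D .
\]
We have $u\ge\pi/2-\theta$, and so $\theta(u+\frac32)\ge\theta(3-\theta)\ge2$ on our range. Therefore
\[
E-\tfrac32D=\theta-\tfrac32+u\bigl(\theta(u+\tfrac32)-1\bigr)\ge\theta+u-\tfrac32>0 .
\]
As $D>0$, it follows that $D$ increases from $1/2$ to $1$, and $d\theta/d\sigma=-2D^2/E$.

In the differentials of $f=\sigma E+u$ and $g=\sigma(\theta s^2-3W)+2W$, the terms with $d\theta$ cancel because $2\sigma D=1$. So, with primes now denoting derivatives in $\sigma$,
\[
f'=E,\qquad f''=-4sD^3/E,\qquad g'=\theta s^2-3W,\qquad g''=-8s^2D^3/E<0 .
\]
Both $f$ and $s$ are largest at $\theta_1$. There, $f=\theta_1+1/(4\theta_1)<1.39$ and $s=1+1/(4\theta_1^2)<1.19$. Hence $2sf<3.31<(3/2)^3\le(E/D)^3$, and
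\[
(f^3)''=\frac{6f}E\,(E^3-2sfD^3)>0 .
\]
Finally, $\sigma=2/3$ means $\theta u=1/4$, that is, $\theta=\theta_*$ and $u^2=1/z$. Then $f_*=(1+3u^2)/(6u)$ and $g_*=(1+u^2)^2/(6u)$. This gives $3g_*/(2f_*^3)=54(z+1)^2/(z+3)^3=\rho^2$. \qed

\begin{thebibliography}{99}
\small
\bibitem{BSS} H. Barnum, M. Saks and M. Szegedy. Quantum query complexity and semi-definite programming. In \emph{CCC}, 2003.
\bibitem{BY} A. Belovs and D. Yolcu. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.
\bibitem{BBBV} C. Bennett, E. Bernstein, G. Brassard and U. Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM J. Comput.} 26(5), 1997.
\bibitem{BBHT} M. Boyer, G. Brassard, P. H{\o}yer and A. Tapp. Tight bounds on quantum searching. \emph{Fortschr. Phys.} 46, 1998.
\bibitem{BHMT} G. Brassard, P. H{\o}yer, M. Mosca and A. Tapp. Quantum amplitude amplification and estimation. arXiv:quant-ph/0005055, 2000.
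\bibitem{FH} W. Fang and C. Heunen. Weakly measured loops for quantum amplitude amplification: oracle savings and adaptive search with unknown target probability. arXiv:2609.39621, 2026.
\bibitem{FKR16} P. Fraigniaud, A. Korman and Y. Rodeh. Parallel exhaustive search without coordination. In \emph{STOC}, 2016.
\bibitem{FKR19} P. Fraigniaud, A. Korman and Y. Rodeh. Parallel Bayesian search with no coordination. \emph{J. ACM} 66(3), 2019.
\bibitem{GWC} R. Gingrich, C. Williams and N. Cerf. Generalized quantum search with parallelism. arXiv:quant-ph/9904049, 1999.
\bibitem{Grover} L. Grover. A fast quantum mechanical algorithm for database search. In \emph{STOC}, 1996.
\bibitem{Koopman} B. Koopman. The theory of search III: the optimum distribution of searching effort. \emph{Oper. Res.} 5(5), 1957.
\bibitem{KR16} A. Korman and Y. Rodeh. Parallel linear search with no coordination for a randomly placed treasure. arXiv:1602.04952, 2016.
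\bibitem{KR17} A. Korman and Y. Rodeh. Parallel search with no coordination. arXiv:1705.05704, 2017.
\bibitem{Mizel} A. Mizel. Critically damped quantum search. \emph{Phys. Rev. Lett.} 102, 150501, 2009.
\bibitem{Montanaro} A. Montanaro. Quantum search with advice. arXiv:0908.3066, 2009.
\bibitem{Senge} S. Senge. LAIF: Autoresearch for the rest of us. arXiv:2612.01141, 2026.
\bibitem{Shirobokov} S. Shirobokov et al. Discovering formally verified quantum programs with AI. arXiv:2611.09822, 2026.
\bibitem{Zalka} C. Zalka. Grover's quantum searching algorithm is optimal. \emph{Phys. Rev. A} 60, 2746, 1999.
\end{thebibliography}

\end{document}
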